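# Retraining from Scratch Overfits Under Adaptive Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraining from scratch, namely empirical risk minimization (ERM) on the retained samples, is the reference method of machine unlearning. For smooth strongly convex losses, it is known to be statistically optimal among exact unlearning methods up to a factor of the condition number $\kappa$. It has been open whether this factor is real, and what the risk is without smoothness. In this paper, we answer both questions. When $m$ out of $n$ samples are deleted by an adversary who has seen the data, the worst-case excess risk of retraining is

$$\frac1n+\frac{m^2}{n^2}+\min\Big\{\frac{\kappa m}{n^2},\ \frac{\sqrt m}{n}\Big\}.$$

Our upper and lower bounds always match up to one logarithmic factor. They match up to constants whenever the last term is polynomially larger or smaller than the rest. The upper bound is dimension-free and improves the stability bound $m/n$ for non-smooth losses. The lower bound holds in dimension $O(n)$ and shows that retraining can be suboptimal by a polynomial factor. For convex losses, optimally regularized retraining has excess risk $m^{1/4}/\sqrt n+m/n$, up to a logarithmic factor.

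## I. Introduction

Data protection laws allow individuals to withdraw their data from a trained model. Machine unlearning studies how to honor such requests [1], [2]. The simplest solution is to retrain from scratch, that is, to minimize the empirical risk over the retained samples. Many efficient unlearning algorithms are designed to approximate this retrained model [3]–[6], so its accuracy on unseen data is a basic quantity of the field.

However, deletion requests need not be independent of the data. They may react to a published model [7], and the standard definitions of utility therefore take the worst case over the deleted set [5], [8]. The retained samples are then no longer independent, and the classical $O(1/n)$ bound for strongly convex ERM [9], [10] does not apply.

Two upper bounds are known when $m$ out of $n$ samples are deleted. Algorithmic stability gives $O(m/n)$ [5]. For smooth losses with condition number $\kappa$, Regehr, Kamath and Lowy [8] obtain the rate $1/n+m^2/n^2$ up to a factor $O(\kappa)$, and prove that no exact unlearning algorithm beats this rate. They leave open the condition-number gap, as well as the non-smooth and the non-strongly convex cases. The gap is large for ill-conditioned problems. For $m=\sqrt n$ and $\kappa\ge\sqrt n$, these results only place the risk of retraining between $n^{-1}$ and $n^{-1/2}$.

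We close this gap for retraining from scratch. In the example above, the answer for non-smooth losses is $n^{-3/4}$.

### A. Contributions

- **Dimension-Free Upper Bound.** We show that the condition number multiplies only $m/n^2$, and that its effect saturates at $\sqrt m/n$ (Theorem 1). The main tool is a covering bound for the set of all models that deletions can produce.
- **Matching Lower Bound.** We construct instances in dimension $36n$ on which this additional error occurs (Theorem 2). Retraining on a random half of the retained samples avoids it, so ordinary retraining is polynomially suboptimal.
- **Convex Losses.** We determine the risk of optimally regularized retraining, and hence its deletion capacity, up to logarithmic factors (Theorem 3).

### B. Related Works

**Machine Unlearning.** The population risk after worst-case deletions is introduced in [5] and further studied in [6], [8]. The closest work is [8]. Its analysis bounds the distance to the population minimizer and converts it to risk by smoothness, which is where $\kappa$ enters. Its lower bounds come from mean estimation, where $\kappa=1$. It also treats approximate unlearning with a large indistinguishability parameter, which we do not consider.

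**Adaptive Adversaries.** Deleting samples after seeing them is also called adaptive subtractive contamination. The works [11], [12] show that subsampling a polynomially larger dataset reduces adaptive adversaries to oblivious ones. They do not describe ERM on the whole retained dataset.

**Overfitting in Convex Learning.** ERM can overfit in high dimension [10], [13], [14]. Our lower bound uses Feldman's penalties on nearly orthogonal directions [13]. It also uses the idea of Burla and Livni [14] of a convex link function that turns an encoding of the sample into a bad direction. Those constructions concern independent samples and vanishing strong convexity. Here ERM is optimal before the deletions, and the adversary makes it overfit by steering the sample into an error-correcting code.

Our upper bound uses the decomposition into a linear term and a non-negative Bregman term from [15]. Covering only the outputs of a specific algorithm on an enlarged sample is the idea of algorithmic luckiness [16]. Our covering lemma is a nonlinear version of Maurey's lemma [17]. Its proof conditions on a few samples, in the spirit of correlation rounding [12], [18].

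### C. Paper Organization

Section II states the problem, and Section III defines the risk of retraining. Section IV gives the assumptions and tools. Section V presents the results, and Section VI concludes. The proofs are in the appendices.

## II. Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be non-empty, compact and convex, and let $f(x;\xi)$ be the loss of a model $x$ on a sample $\xi\sim\mathcal D$. The population risk and its minimizer are

$$F(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi),\qquad x^*\in\arg\min_{x\in\mathcal X}F(x).$$

Losses are measurable and integrable in $\xi$, norms are Euclidean, and $\log$ is the natural logarithm.

The dataset $\mathcal S=(\xi_1,\dots,\xi_n)$ is drawn from $\mathcal D^n$, and we write $f_i:=f(\cdot;\xi_i)$. An adversary inspects $\mathcal S$ and deletes at most $m$ samples, which leaves an index set $T\subset[n]$ with $|T|\ge n-m$. The adversary cannot add or alter samples. Throughout, $1\le m\le n/4$.

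## III. Retraining from Scratch

For a non-empty index set $T$, retraining from scratch returns

$$x_T:=\arg\min_{x\in\mathcal X}\sum_{i\in T}f_i(x).$$

This is exact unlearning, since $x_T$ is a function of the retained samples only. As in [5], [8], we measure its utility by

$$\mathbb E_{\mathcal S}\max_{|T|\ge n-m}\big[F(x_T)-F(x^*)\big].\tag{1}$$

An upper bound on (1) also applies to every trimming, filtering or pruning rule that discards at most $m$ samples and then runs ERM.

## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Bounded subgradients).** Each $f(\cdot;\xi)$ is convex on $\mathbb R^d$, and its subgradients at points of $\mathcal X$ have norm at most $M$.

**Assumption 2 (Strong convexity).** Each $f(\cdot;\xi)$ is $\mu$-strongly convex on $\mathcal X$.

**Assumption 3 (Smoothness).** Each $f(\cdot;\xi)$ has a $\kappa\mu$-Lipschitz gradient on $\mathbb R^d$, where $\kappa\in[1,\infty]$. The value $\kappa=\infty$ means that neither smoothness nor differentiability is required.

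Every convex $M$-Lipschitz function on $\mathcal X$ has a convex $M$-Lipschitz extension to $\mathbb R^d$, and we use this extension when $\kappa=\infty$. Thus the case $\kappa=\infty$ covers all Lipschitz strongly convex losses, including those that are smooth only on $\mathcal X$.

Replacing $f(x;\xi)$ by $\frac{\mu}{M^2}f(\frac M\mu x;\xi)$, we take $M=\mu=1$. Risks are therefore in units of $M^2/\mu$. Let $\mathcal E(n,m,\kappa)$ be the supremum of (1) over all dimensions and all instances satisfying Assumptions 1–3, and define

$$A:=\frac1n+\frac{m^2}{n^2},\qquad B:=\min\Big\{\frac{\kappa m}{n^2},\frac{\sqrt m}{n}\Big\}.$$

The symbols $c_1,c_2,\dots$ denote positive absolute constants.

### B. Bregman Decomposition

For finite convex integrands with finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients [19]. By the optimality of $x^*$, we can therefore choose $g(\xi)\in\partial f(x^*;\xi)$ whose mean $\bar g$ satisfies

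$$\ell(x):=\langle\bar g,x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.$$

Define $D(x;\xi):=f(x;\xi)-f(x^*;\xi)-\langle g(\xi),x-x^*\rangle$ and $D_i:=D(\cdot;\xi_i)$. For $x\in\mathcal X$,

$$F(x)-F(x^*)=\ell(x)+\mathbb E_\xi D(x;\xi),\qquad \tfrac12\|x-x^*\|^2\le D(x;\xi)\le2\|x-x^*\|.\tag{2}$$

Moreover, if $x,y\in\mathcal X$ and $\|x-y\|\le t$ with $t>0$, then

$$D(x;\xi)\le2D(y;\xi)+\omega(t),\qquad\omega(t):=\min\{\kappa t^2,2t\}.\tag{3}$$

The bound with $2t$ holds because $D$ is non-negative and $2$-Lipschitz on $\mathcal X$. For finite $\kappa$, the function $D$ is non-negative and $\kappa$-smooth on $\mathbb R^d$, so $\|\nabla D\|^2\le2\kappa D$. Hence $D(x)\le D(y)+t\sqrt{2\kappa D(y)}+\kappa t^2/2\le2D(y)+\kappa t^2$.

### C. Covering the Retrained Models

Stability places all retrained models in one ball of radius $O(m/n)$. The next lemma shows that they occupy a very small part of this ball, whatever the dimension.

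**Lemma 1 (Covering of retrained models).** *Let $f_1,\dots,f_K$ satisfy Assumptions 1 and 2 with $M=\mu=1$. Let $1\le b<K$ and $k\ge0$ be integers. The set $\{x_{[K]\setminus V}:|V|\le b\}$ is covered by at most $2(1+K/b)^k$ balls with centers in this set and radius*

$$t=\frac{3b}{(K-b)\sqrt{k+1}}.$$

## V. Excess Risk Analysis

### A. Upper Bound with Strongly Convex Loss

**Theorem 1 (Upper bound for retraining).** *For every $\kappa\in[1,\infty]$ and $\eta\in(0,1]$,*

$$\mathcal E(n,m,\kappa)\le c_1\Big[\Big(\frac nm\Big)^{\eta}A+\min\Big\{\frac{\kappa m}{\eta n^2},\frac1n\sqrt{\frac m\eta}\Big\}\Big].\tag{4}$$

Taking $\eta=1/\log(n/m)$ gives $\mathcal E=O(A+B\log(n/m))$. For non-smooth losses, it gives

$$\mathcal E(n,m,\infty)=O\Big(\frac{\sqrt{m\log(n/m)}}{n}+\frac{m^2}{n^2}\Big),$$

which improves the stability bound $O(m/n)$ whenever $\log n\ll m\ll n$.

### B. Lower Bound with Strongly Convex Loss

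**Theorem 2 (Lower bound for retraining).** *For every $\kappa\in[1,\infty]$,*

$$\mathcal E(n,m,\kappa)\ge c_2(A+B).$$

*Moreover, if $\kappa\ge386$, there is an instance in dimension $36n$ with the following property. With probability at least $1/8$, some $T$ of size $n-m$ satisfies*

$$F(x)-F(x^*)\ge c_3B\quad\text{for all }x\in\mathcal X\text{ with }\|x-x_T\|\le\frac{\sqrt m}{864\,n}.$$

Theorems 1 and 2 always match up to a factor $O(\log(n/m))$. They match up to constants in two cases.

- If $B\le A/\log(n/m)$, then $\mathcal E=\Theta(A)$.
- If $B\ge n^\gamma A$ for some $\gamma\in(0,1]$, then taking $\eta=\gamma$ gives $c_2B\le\mathcal E\le2c_1B/\gamma$.

In particular, for every fixed $\gamma>0$,

$$\mathcal E(n,m,\infty)=\Theta(\sqrt m/n)\qquad\text{when }n^\gamma\le m\le n^{2/3-\gamma}.$$

**Remark 1.** For finite $\kappa$, the instance has $\nabla F(x^*)=0$, so it satisfies all assumptions of [8]. By Jensen's inequality, the lower bound $\Omega(B)$ extends to every unlearning algorithm with outputs in $\mathcal X$ whose mean output is within $\sqrt m/(864n)$ of the retrained model.

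### C. Excess Risk with Convex Loss

We now keep only Assumption 1, with $M=1$, and let $\mathcal X$ be the unit ball. For $\lambda>0$, regularized retraining minimizes $\frac1{|T|}\sum_{i\in T}f_i(x)+\frac\lambda2\|x\|^2$ over $\mathcal X$. Let $\mathcal E_\lambda(n,m)$ be the supremum of (1) for this estimator, where $F$ is the unregularized population risk.

**Theorem 3 (Regularized retraining with convex loss).**

$$c_4\Big(\frac{m^{1/4}}{\sqrt n}+\frac mn\Big)\le\inf_{\lambda>0}\mathcal E_\lambda(n,m)\le c_5\Big(\frac{(m\log(n/m))^{1/4}}{\sqrt n}+\frac mn\Big).$$

Stability gives only $O(\sqrt{m/n})$ here. For a target risk $\alpha$ with $n^{-1/2}\log n\ll\alpha\ll1$, it certifies order $\alpha^2n$ deletions. Theorem 3 shows that the true capacity of regularized retraining is $\min\{\alpha n,\alpha^4n^2\}$, up to a logarithmic factor.

### D. New Features

**Table I.** Excess risk of retraining from scratch, with constants and logarithms omitted.

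| Loss | Previous upper bound | This paper (upper and lower bound) |
|---|---|---|
| smooth, strongly convex | $\min\{\kappa(\frac1n+\frac{m^2}{n^2}),\frac mn\}$ | $\frac1n+\frac{m^2}{n^2}+\min\{\frac{\kappa m}{n^2},\frac{\sqrt m}n\}$ |
| non-smooth, strongly convex | $\frac mn$ | $\frac{\sqrt m}n+\frac{m^2}{n^2}$ |
| convex, best regularization | $\sqrt{m/n}$ | $\frac{m^{1/4}}{\sqrt n}+\frac mn$ |

The rates in Table I have three consequences.

- **A Threshold for the Condition Number.** Retraining has risk $O(A)$ whenever $\kappa\le(m+n/m)/\log(n/m)$. This includes every $m$ when $\kappa\le\sqrt n/\log n$. In this range, it matches the lower bound of [8] up to an absolute constant.
- **An Intermediate Range of Overfitting.** The term $B$ dominates exactly when $\kappa\gg m+n/m$ and $1\ll m\ll n^{2/3}$.
- **Suboptimality of Retraining.** The term $B$ is caused by the algorithm, as the following comparison shows.

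**Proposition 1 (Comparison with subsampling).** *Under Assumptions 1 and 2, let $T'$ be a uniformly random subset of $T$ of size $\lfloor n/2\rfloor$, drawn after the deletions. Then*

$$\mathbb E_{\mathcal S}\max_{|T|\ge n-m}\mathbb E_{T'}\big[F(x_{T'})-F(x^*)\big]\le c_6A\log(n/m).$$

This is also exact unlearning. For non-smooth losses and $m=\lfloor\sqrt n\rfloor$, using all retained samples has worst-case risk $\Theta(n^{-3/4})$, while using a random half has risk $O(\log n/n)$.

## VI. Conclusions

We have determined the worst-case excess risk of retraining from scratch under adaptive deletions, for every condition number. The factor $\kappa$ in earlier bounds is unnecessary for moderately conditioned problems. For ill-conditioned problems, an additional error appears and saturates at $\sqrt m/n$. A logarithmic gap remains near the boundary between these regimes. Our lower bound uses dimension linear in $n$ and a computationally unbounded adversary. The exact rates for smaller dimensions and for efficient adversaries remain open.

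## Appendix A: Proof of Theorem 1

We use Lemma 1 and Lemma 2, which are proved in Appendix E. Every selection below is from a finite family of index sets. Ties are broken by a fixed order, so all selections are measurable.

### A. A Small Ghost Sample

Let $s=2m$ and $K=n+s$. Draw a pool $(\xi_1,\dots,\xi_K)\sim\mathcal D^K$ and, independently, a uniformly random set $G\subset[K]$ of size $s$. Let $\mathcal S$ consist of the samples outside $G$. Then $\mathcal S\sim\mathcal D^n$, and conditionally on $(G,\mathcal S)$, the samples in $G$ are independent with law $\mathcal D$.

Let $T\subset[K]\setminus G$ attain the maximum in (1) for $\mathcal S$, and write $x=x_T$. Let $\rho>0$ be the quantity of Lemma 2 for $\mathcal S$. Both $x$ and $\rho$ are functions of $\mathcal S$.

At most $3m$ indices of the pool lie outside $T$. By Lemma 2, (2) and $m\le n\rho/8$,

$$\sum_{i=1}^KD_i(x)\le\frac{n\rho^2}4+3m\cdot2\rho\le n\rho^2.\tag{5}$$

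Apply Lemma 1 to the pool with $b=3m$ and $k=\lfloor2\eta m\rfloor$. We have $K-b=n-m\ge3n/4$ and $1+K/b\le n/m$. We obtain a set of centers $\mathcal N\subset\mathcal X$ and a covering radius $t$ with

$$|\mathcal N|\le N:=2(n/m)^{2\eta m},\qquad t\le\frac9n\sqrt{\frac m\eta}.\tag{6}$$

The set $\mathcal N$ depends on the pool but not on $G$. Some $\hat y\in\mathcal N$ satisfies $\|x-\hat y\|\le t$.

### B. A Moment Bound for the Test Loss

Set $\theta=\omega(t)$. For $y\in\mathcal N$, define

$$e_i(y):=(D_i(y)-\theta)_+,\qquad\bar e(y):=\frac1K\sum_{i=1}^Ke_i(y).$$

Applying (3) in both directions, and then (5), gives

$$(D_i(x)-3\theta)_+\le2e_i(\hat y),\qquad e_i(\hat y)\le2D_i(x),\qquad\bar e(\hat y)\le2\rho^2.\tag{7}$$

Let $Y:=\mathbb E_\xi(D(x;\xi)-3\theta)_+$, where $\xi$ is a fresh sample. With the convention $0/0=0$, the conditional independence of the samples in $G$ and (7) yield

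$$\mathbb E\Big(\frac Y{4\rho^2}\Big)^s=\mathbb E\prod_{j\in G}\frac{(D_j(x)-3\theta)_+}{4\rho^2}\le\mathbb E\prod_{j\in G}\frac{e_j(\hat y)}{\bar e(\hat y)}\le\mathbb E\sum_{y\in\mathcal N}\prod_{j\in G}\frac{e_j(y)}{\bar e(y)}.$$

Now condition on the pool. Maclaurin's inequality states that, for non-negative numbers $e_1,\dots,e_K$, the average of $\prod_{j\in G}e_j$ over all $s$-subsets $G$ is at most $\bar e^{\,s}$. Thus each $y\in\mathcal N$ contributes at most one, and

$$\mathbb E\Big(\frac Y{4\rho^2}\Big)^s\le N.$$

Since $s\ge2$, the Cauchy–Schwarz inequality, (6) and Lemma 2 give

$$\mathbb EY\le4N^{1/s}(\mathbb E\rho^4)^{1/2}\le512\sqrt2\,(n/m)^\eta A.$$

Finally, (2) and Lemma 2 imply

$$F(x)-F(x^*)\le\rho^2/2+3\theta+Y.$$

Taking expectations, with $\mathbb E\rho^2\le128A$ and $\theta\le\omega(9\sqrt{m/\eta}/n)$, proves (4). ∎

## Appendix B: Proof of Theorem 2

### A. The Term $A$

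Let $\mathcal X=[-\frac12,\frac12]$ and $f(x;\xi)=\frac12(x-\xi)^2$, with $\xi$ uniform on $\{\pm\frac12\}$. The excess risk of $x$ is $x^2/2$, and $x_T$ is the mean of the retained samples.

Deleting nothing gives expected excess risk $1/(8n)$. Deleting $m$ samples of the less frequent sign, or all of them if there are fewer, gives $|x_T|\ge m/(2n)$. Hence $\mathcal E\ge A/16$ for every $\kappa\ge1$.

If $\kappa<386$, then $B\le97/n$ and we are done. It remains to prove the second claim of the theorem, which gives $\mathcal E\ge c_3B/8$ because excess risks are non-negative.

### B. Construction of the Loss

Let $\xi$ be uniform on $[2n]$, and let $\mathcal C$ be the code of count vectors given by Lemma 3 in Appendix E. It has at most $\binom{3n-m-1}{2n-1}\le2^{3n}$ elements.

Choose unit vectors $w_\nu\in\mathbb R^{34n}$ for $\nu\in\mathcal C$, with $\langle w_\nu,w_{\nu'}\rangle\le\frac12$ whenever $\nu\ne\nu'$. Random normalized sign vectors fail to have this property with probability at most $2^{6n}e^{-34n/8}<1$, by Hoeffding's inequality and a union bound.

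Write $x=(u,v)\in\mathbb R^{2n}\times\mathbb R^{34n}$, and set

$$h:=\frac{\sqrt m}{216\,n}\le\frac1{864},\qquad u_\nu:=\frac{\nu}{12(n-m)},\qquad v_\nu:=hw_\nu.$$

For distinct codewords, Lemma 3 gives $\|u_\nu-u_{\nu'}\|\ge3h$, while $\|v_\nu-v_{\nu'}\|\le2h$.

*The link function.* Let $q_\nu=(u_\nu,-v_\nu)$ and $y_\nu=(u_\nu,2v_\nu)$. Define

$$\phi_0(y):=\max_{\nu\in\mathcal C}\Big\{\langle q_\nu,y\rangle-\tfrac12\langle q_\nu,y_\nu\rangle\Big\},\qquad\phi(x):=\min_y\Big\{\phi_0(y)+\tfrac12\|x-y\|^2\Big\}.$$

At $y=y_\nu$, the term indexed by $\nu$ exceeds the term indexed by any $\nu'\ne\nu$ by

$$\tfrac12\|u_\nu-u_{\nu'}\|^2-\|v_\nu-v_{\nu'}\|^2\ge\tfrac92h^2-4h^2>0.$$

Hence $q_\nu\in\partial\phi_0(y_\nu)$. The Moreau envelope $\phi$ is convex and $1$-smooth. It is $\frac18$-Lipschitz because $\|q_\nu\|\le\frac1{12}+h\le\frac18$. At the point $x_\nu:=y_\nu+q_\nu=(2u_\nu,v_\nu)$, the minimum defining $\phi$ is attained at $y_\nu$. Therefore

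$$\nabla\phi(x_\nu)=q_\nu=(u_\nu,-v_\nu).\tag{8}$$

*The penalty.* For $\xi\in[2n]$, define the closed convex set

$$\mathcal K_\xi:=\{v:\langle v,w_\nu\rangle\le h/2\ \text{ for all }\nu\in\mathcal C\text{ with }\nu(\xi)=0\}.$$

It contains the origin. Put $L=\kappa-2$, and let $H$ be the Huber function

$$H(r)=\begin{cases}Lr^2/2,&0\le r\le1/(8L),\\ r/8-1/(128L),&r>1/(8L),\end{cases}$$

with $H(r)=r/8$ when $L=\infty$. In all cases $H(r)\ge\frac12\min\{Lr^2,r/8\}$ for $r>0$.

Let $\psi_\xi(v):=H(\operatorname{dist}(v,\mathcal K_\xi))$. For finite $L$, this is a Moreau envelope of $\operatorname{dist}(\cdot,\mathcal K_\xi)/8$. It is convex, $\frac18$-Lipschitz and $L$-smooth.

*The loss.* Let $\mathcal X$ be the ball of radius $\frac12$, and define

$$f(x;\xi):=\tfrac12\|x\|^2+p(x;\xi),\qquad p(x;\xi):=-\tfrac14u(\xi)+\phi(x)+\psi_\xi(v).\tag{9}$$

The function $p$ is convex and $\frac12$-Lipschitz on $\mathbb R^{36n}$. Thus Assumptions 1–3 hold with $M=\mu=1$ and smoothness $2+L=\kappa$. Also, the unconstrained minimizer of any average of these losses lies in $\mathcal X$.

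### C. The Retrained Model

By Lemma 3, with probability at least $1/8$ the adversary can delete $m$ samples so that the count vector of $T$ is a codeword $\nu$. We claim that $x_T=x_\nu$.

If $\nu(\xi)>0$, every constraint defining $\mathcal K_\xi$ is indexed by some $\nu'\ne\nu$. Hence $v_\nu\in\mathcal K_\xi$, and $v_\nu$ minimizes the penalty of every retained sample. By (8), the gradient of the remaining part of the average empirical loss at $x_\nu$ is

$$(2u_\nu,v_\nu)-(3u_\nu,0)+(u_\nu,-v_\nu)=0.$$

This proves the claim.

### D. Its Population Risk

Let $x=(u,v)\in\mathcal X$ satisfy $\|x-x_\nu\|\le h/4=\sqrt m/(864n)$. We compare it with $x'=(u,0)\in\mathcal X$, at which every penalty vanishes.

At least half of the values $\xi\in[2n]$ have $\nu(\xi)=0$. Since $\langle v,w_\nu\rangle\ge3h/4$, each of them satisfies $\operatorname{dist}(v,\mathcal K_\xi)\ge h/4$. Therefore

$$\mathbb E_\xi\psi_\xi(v)\ge\tfrac12H(h/4)\ge\min\{Lh^2/64,\ h/128\}.$$

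The function $F_0:=F-\mathbb E_\xi\psi_\xi$ is $2$-smooth, and $\nabla_vF_0(x_\nu)=0$ by (8). Thus $\|\nabla_vF_0(x)\|\le h/2$. Since $\|v\|\le5h/4$,

$$F_0(x')-F_0(x)\le\tfrac h2\|v\|+\|v\|^2\le3h^2.$$

Using $L\ge384$ and $h\le1/864$, we conclude that

$$F(x)-F(x^*)\ge F(x)-F(x')\ge\min\{Lh^2/128,\ h/256\}.\tag{10}$$

Since $L\ge\kappa/2$, the right-hand side is at least $c_3B$. ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bound

For $\lambda\le1$, the regularized loss is $\lambda$-strongly convex and has subgradients bounded by $2$ on the unit ball. The regularizer takes values in $[0,\lambda/2]$. Hence

$$\mathcal E_\lambda(n,m)\le\frac\lambda2+\frac4\lambda\,\mathcal E(n,m,\infty).$$

If $\mathcal E(n,m,\infty)\le1$, take $\lambda=\sqrt{\mathcal E(n,m,\infty)}$. Otherwise, use the trivial bound $\mathcal E_\lambda\le2$. In both cases $\inf_\lambda\mathcal E_\lambda\le5\sqrt{\mathcal E(n,m,\infty)}$. Theorem 1 with $\eta=1/\log(n/m)$ gives the claim.

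### B. Lower Bound

Fix $\lambda>0$. First let $f(x;\xi)=-\xi x$ on $[-1,1]$, where $\xi$ is Bernoulli with mean $m/(2n)$. With probability at least $1/2$, there are at most $m$ ones. Deleting them makes the output zero, with excess risk $m/(2n)$. Hence $\mathcal E_\lambda\ge m/(4n)$.

Next put $\lambda_0=m^{1/4}/(2\sqrt n)\le\frac12$. We show that $\mathcal E_\lambda=\Omega(\lambda_0)$.

If $\lambda\ge\lambda_0$, use the deterministic loss $-\lambda_0x/2$ on $[-1,1]$. The output is $\lambda_0/(2\lambda)\le\frac12$, so its excess risk is at least $\lambda_0/4$.

If $\lambda<\lambda_0$, take $f$ and $p$ from (9) with $\kappa=\infty$, and use

$$\tilde f(x;\xi):=\frac{p(\lambda_0x;\xi)}{\lambda_0}+\frac{\lambda_0-\lambda}2\|x\|^2.$$

This loss is convex, and its subgradients on the unit ball have norm at most $\frac12+\lambda_0\le1$. After adding the regularizer, it equals $f(\lambda_0x;\xi)/\lambda_0$.

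On the event of Lemma 3, we have $\|\nu\|\le\sqrt{2n}$, so

$$\|x_\nu\|\le\frac{\sqrt{2n}}{6(n-m)}+h\le\frac1{2\sqrt n}\le\lambda_0.$$

Thus $x_\nu/\lambda_0$ is feasible and is the regularized retrained model. Let $x'=(2u_\nu,0)$, so that $\|x_\nu\|^2-\|x'\|^2=h^2$. By (10), the population risk $\tilde F$ of $\tilde f$ satisfies

$$\tilde F\Big(\frac{x_\nu}{\lambda_0}\Big)-\tilde F\Big(\frac{x'}{\lambda_0}\Big)\ge\frac h{256\lambda_0}-\frac{\lambda h^2}{2\lambda_0^2}\ge\frac h{512\lambda_0}.$$

Since $h=\lambda_0^2/54$ and the event has probability at least $1/8$, we get $\mathcal E_\lambda=\Omega(\lambda_0)$. ∎

## Appendix D: Proof of Proposition 1

Let $T=T(\mathcal S)$ attain the maximum, and put $n'=\lfloor n/2\rfloor$. Order $[n]$ uniformly at random, independently of $\mathcal S$, and let $T'$ be the first $n'$ elements of $T$. Let $P$ be the first $n'+m$ elements of $[n]$, and let $Q=[n]\setminus P$. Then $T'\subset P$ and $|Q|\ge n/4$.

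The output $y=x_{T'}$ belongs to $\mathcal Y:=\{x_{P\setminus V}:V\subset P,\ |V|=m\}$, which has at most $(en/m)^m$ elements. Let $\rho$ be given by Lemma 2 for the samples in $P$. Every $z\in\mathcal Y$ satisfies $\|z-x^*\|\le\rho$ and $\ell(z)\le\rho^2/2$, and $\mathbb E\rho^2=O(A)$.

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{\mathbb EX/2-X}\le1$, because $e^{-X}\le1-X/2$. Condition on the order and on the samples in $P$. Apply this inequality to the independent variables $D_i(z)/(2\rho)$ for $i\in Q$, sum over $z\in\mathcal Y$, and use Jensen's inequality. This gives

$$\mathbb E\Big[\frac{|Q|}2\,\mathbb E_\xi D(y;\xi)-\sum_{i\in Q}D_i(y)\Big]\le2m\log(en/m)\,\mathbb E\rho.\tag{11}$$

The set $Q$ has at most $m$ elements outside $T\setminus T'$, and the two sets differ in at most $2m$ elements. Let $\Gamma_Q=\|\sum_{i\in Q}(g(\xi_i)-\bar g)\|$. Using $0\le D_i(y)\le2\rho$ and $\ell(y)\ge0$,

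$$\sum_{i\in Q}D_i(y)\le\sum_{i\in T\setminus T'}\big[f_i(y)-f_i(x^*)\big]+(\Gamma_Q+6m)\rho.\tag{12}$$

Given $\mathcal S$, draw $i$ uniformly from $T\setminus T'$ and put $J=T'\cup\{i\}$. Strong convexity and the optimality of $x_{T'}$ and $x_J$ give

$$n'\|x_{T'}-x_J\|^2\le f_i(x_{T'})-f_i(x_J)\le\|x_{T'}-x_J\|.$$

Hence $f_i(y)\le f_i(x_J)+1/n'$. Given $\mathcal S$ and $J$, the index $i$ is uniform in $J$, so $f_i(x_J)-f_i(x^*)$ has non-positive conditional mean. The sum on the right-hand side of (12) therefore has expectation at most $n/n'\le3$.

Finally, $\mathbb E\Gamma_Q^2\le n$, and both $m/n$ and $n^{-1/2}$ are at most $\sqrt A$. Combining (11), (12) and (2) proves the claim. ∎

## Appendix E: Useful Lemmas and Their Proofs

### A. Proof of Lemma 1

Choose a maximal family of retrained models whose pairwise distances exceed $t$. It is a $t$-cover. Let $N$ be its size, and fix one deleted set for each member. Draw $V$ uniformly from these $N$ sets, and write $T=[K]\setminus V$ and $x=x_T$.

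Pad $V$ by a fixed rule with dummy indices from $\{K+1,\dots,K+b\}$, to obtain a set $V^+$ of size exactly $b$. Given $V$, draw $I_1,I_2,\dots$ independently and uniformly from $V^+$. Define

$$\bar x_j:=\mathbb E[x\mid I_1,\dots,I_j]\in\mathcal X,\qquad\sigma_j:=\mathbb E\|x-\bar x_j\|^2.$$

Fix $j\ge0$. Choose $g_i\in\partial f_i(\bar x_j)$ for $i\le K$ as functions of $(I_1,\dots,I_j)$, and set $g_i=0$ for the dummy indices. For $\Phi=\sum_{i\in T}f_i$, strong convexity and the optimality of $x$ give

$$\Phi(\bar x_j)\ge\Phi(x)+\tfrac{|T|}2\|x-\bar x_j\|^2,$$

$$\Phi(x)\ge\Phi(\bar x_j)+\Big\langle\sum_{i\in T}g_i,\,x-\bar x_j\Big\rangle+\tfrac{|T|}2\|x-\bar x_j\|^2.$$

Adding these inequalities yields

$$(K-b)\|x-\bar x_j\|^2\le\Big\langle\sum_{i\in V^+}g_i,\,x-\bar x_j\Big\rangle-\Big\langle\sum_{i=1}^Kg_i,\,x-\bar x_j\Big\rangle.$$

The last inner product has mean zero, because $\sum_{i\le K}g_i$ is determined by $I_1,\dots,I_j$. In the other inner product, $\sum_{i\in V^+}g_i=b\,\mathbb E[g_{I_{j+1}}\mid V,I_1,\dots,I_j]$. Therefore

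$$(K-b)\sigma_j\le b\,\mathbb E\langle g_{I_{j+1}},x-\bar x_j\rangle=b\,\mathbb E\langle g_{I_{j+1}},\bar x_{j+1}-\bar x_j\rangle\le b\sqrt{\sigma_j-\sigma_{j+1}}.$$

The last step uses $\|g_i\|\le1$ and $\mathbb E\|\bar x_{j+1}-\bar x_j\|^2=\sigma_j-\sigma_{j+1}$.

Put $z_j=(K-b)^2\sigma_j/b^2$. Then $0\le z_{j+1}\le z_j-z_j^2\le z_j/(1+z_j)$. It follows that $z_0\le1$ and, by induction, that $z_k\le1/(k+1)$. Thus $\sigma_k\le t^2/9$, and Markov's inequality gives

$$\Pr\big(\|x-\bar x_k\|\le t/2\big)\ge\tfrac12.$$

There are at most $(K+b)^k$ sequences $(I_1,\dots,I_k)$. For each sequence, at most one member of the family is within $t/2$ of $\bar x_k$. Each pair of a member and a sequence has probability at most $1/(Nb^k)$. Hence $\frac12\le(K+b)^k/(Nb^k)$, as claimed. ∎

### B. The Retained Samples

**Lemma 2 (Empirical bounds).** *Let $1\le m\le n/2$, and define*

$$\Gamma:=\Big\|\sum_{i=1}^n\big(g(\xi_i)-\bar g\big)\Big\|,\qquad\rho:=\frac{4(\Gamma+2m)}n.$$

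*Then $(\mathbb E\rho^4)^{1/2}\le128A$, and every $T$ with $|T|\ge n-m$ satisfies*

$$\|x_T-x^*\|\le\rho,\qquad\ell(x_T)\le\frac{\rho^2}2,\qquad\sum_{i\in T}D_i(x_T)\le\frac{n\rho^2}4.$$

*Proof.* Write $r=\|x_T-x^*\|$. We have $\|\sum_{i\in T}(g(\xi_i)-\bar g)\|\le\Gamma+2m=n\rho/4$. Since $\sum_{i\in T}[f_i(x_T)-f_i(x^*)]\le0$,

$$|T|\,\ell(x_T)+\sum_{i\in T}D_i(x_T)\le\frac{n\rho r}4.$$

Both terms on the left are non-negative, and the second is at least $nr^2/4$ by (2). Thus $r\le\rho$, and the other two bounds follow.

The summands in $\Gamma$ are independent and centered, with norm at most $2$ and second moment at most $1$. Expanding the fourth power gives $\mathbb E\Gamma^4\le4n+3n(n-1)\le4n^2$. By Minkowski's inequality, $(\mathbb E\rho^4)^{1/2}\le16(\sqrt{2n}+2m)^2/n^2\le128A$. ∎

### C. A Code That Deletions Can Reach

The count vector of a collection of samples from $[2n]$ records how often each value occurs.

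**Lemma 3 (Reachable code).** *Let $1\le m\le n/4$. There is a set $\mathcal C\subset\mathbb Z_{\ge0}^{2n}$ of vectors with coordinate sum $n-m$ that has two properties.*

1. *Distinct $\nu,\nu'\in\mathcal C$ satisfy $\|\nu-\nu'\|\ge\sqrt m/6$.*
2. *With probability at least $1/8$, a sample of $n$ independent uniform points of $[2n]$ contains $n-m$ points whose count vector $\nu$ lies in $\mathcal C$ and satisfies $\|\nu\|^2\le2n$.*

*Proof.* Let $r=\lfloor m/36\rfloor$. Among count vectors with sum $n-m$, the neighborhood of $\nu$ consists of those at $\ell_1$-distance at most $r$, including $\nu$ itself. Splitting a difference into its positive and negative parts shows that a neighborhood has at most $\Delta:=\binom{4n+r}r$ elements.

Put $\beta=n/(2m)\ge2$. For $r\ge1$,

$$\Delta\le(14n/r)^r\le(1008\beta)^{m/36}\le\beta^{11m/36}.$$

Hence $\Delta^3\le\beta^m$, which also holds for $r=0$.

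Mark each count vector independently with probability $1/\Delta$. Let $\mathcal C$ consist of the marked vectors that have no other marked vector in their neighborhood. Distinct codewords have integer entries, so

$$\|\nu-\nu'\|^2\ge\|\nu-\nu'\|_1\ge r+1\ge m/36.$$

This proves the first property for every outcome of the marking.

Call a sample *regular* if it has at most $n/2$ pairs of equal points. The expected number of such pairs is at most $n/4$, so a sample is regular with probability at least $1/2$. A regular sample has at least $n/2$ distinct values, and its count vector has squared norm at most $2n$. Deletions can only reduce this norm.

Fix a regular sample. Deleting one copy of each of $m$ distinct values produces at least $\binom{\lceil n/2\rceil}m\ge\beta^m\ge\Delta^3$ different count vectors. A neighborhood meets the neighborhoods of at most $\Delta^2$ vectors. We can therefore greedily select $\Delta$ of these count vectors with disjoint neighborhoods.

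The selected vectors belong to $\mathcal C$ independently, each with probability at least $\frac1\Delta(1-\frac1\Delta)^{\Delta-1}\ge\frac1{e\Delta}$. At least one of them is a codeword with probability at least $1-e^{-1/e}>\frac14$. Averaging over the sample and the marking shows that some fixed $\mathcal C$ has the second property. ∎
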